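\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\egen}{\epsilon^{\mathrm{Gen}}}
\newcommand{\oracle}{\Delta_S^{\mathrm{oracle}}}

\title{A Short Proof that Gradient Descent Generalises\\ on Wide Shallow Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

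\begin{document}
\maketitle

\begin{abstract}
\citet{RK21} bounded the expected generalisation gap of Gradient Descent (GD) on a wide shallow network by the training error accumulated along its path. We give a self-contained proof of their theorem in about a page. One algebraic identity compares two runs of GD using only the residuals at the iterates, and Minkowski's inequality turns this comparison into the bound. The proof needs no Hessian, no co-coercivity and no preliminary bound on how far the iterates move. It also lowers the width required for $t$ steps of size $\eta$ from order $(\eta t)^3$ to order $(\eta t)^2$. Two exponents in the constants of the original statement are misprinted; we correct them and show that both corrections are needed.
\end{abstract}

\section{Introduction}

Let $S=(z_1,\dots,z_n)$ consist of independent examples $z_i=(\bx_i,y_i)$ drawn from a distribution $P$ on $\R^d\times\R$. We fit them with a \emph{shallow neural network}
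\[
f_{\bW}(\bx)=\sum_{k=1}^m u_k\,\phi(\langle \bW_k,\bx\rangle),
\]
whose output weights $u_k\in\{\pm1/\sqrt m\}$ are frozen and whose hidden layer $\bW\in\R^{d\times m}$ is trained. For $z=(\bx,y)$, the \emph{residual} is $r(\bW,z)=f_{\bW}(\bx)-y$ and the loss is $\ell(\bW,z)=\frac12 r(\bW,z)^2$. The \emph{risk}, \emph{empirical risk} and \emph{generalisation gap} are
\[
\sL(\bW)=\int\ell(\bW,z)\,\mathrm{d}P(z),\qquad
\sL_S(\bW)=\frac1n\sum_{i=1}^n\ell(\bW,z_i),\qquad
\egen=\sL-\sL_S .
\]
From an initial point $\bW_0$, GD with step size $\eta>0$ computes $\bW_{j+1}=\bW_j-\eta\nabla\sL_S(\bW_j)$.

The method of \emph{algorithmic stability} \citep{BE02,HRS16} bounds the gap by comparing $(\bW_j)$ with a second run $(\bV_j)$, trained after one example has been resampled. For smooth convex losses, a short gradient step on the shared examples cannot push the two runs apart. The loss of a network is not convex, yet \citet[Theorem~1]{RK21} proved that for $m\gtrsim(\eta t)^3$,
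\begin{equation}\label{eq:intro}
\E[\egen(\bW_{t+1})]\lesssim\Big(\frac{\eta}{n}+\frac{\eta^2t}{n^2}\Big)\sum_{j=0}^t\E[\sL_S(\bW_j)] .
\end{equation}
Their proof derives an approximate co-coercivity inequality from a curvature estimate of the form
\[
\lambda_{\min}\big(\nabla^2\sL_S(\bW)\big)\gtrsim-\frac{1+\|\bW_j-\bV_j\|}{\sqrt m}
\]
at intermediate points $\bW$ between the runs. The distance appears on the right because GD never visits these points, so descent does not control the residuals there. To bound the distance between the runs, one therefore needs a preliminary bound on that same distance. Richards and Kuzborskij use $O(\sqrt{\eta t})$, obtained by tracking each run from $\bW_0$. \citet{LJY22} prove a separate stability estimate of order $(\eta t)^{3/2}/n$, and reach \eqref{eq:intro} for $m\gtrsim(\eta t)^5/n^2+(\eta t)^2$.

In this paper we show that the loss between the two runs need not be examined at all.

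\section{Our Contributions}

\subsection{Generalisation Gap}

We prove \eqref{eq:intro} for $m\gtrsim(\eta t)^2$ and every $n$ (Theorem~\ref{thm:main}). The idea is to average the \emph{gradient of the network} between the runs, instead of the Hessian of the loss. Fix an example and drop it from the notation. If $\bg$ is the average of $\nabla r$ over the segment from $\bV$ to $\bW$, then $r(\bW)-r(\bV)=\bg^\top(\bW-\bV)$. Since $\nabla\ell=r\nabla r$,
\begin{equation}\label{eq:identity}
\nabla\ell(\bW)-\nabla\ell(\bV)
=\bg\bg^\top(\bW-\bV)
+r(\bW)\big(\nabla r(\bW)-\bg\big)-r(\bV)\big(\nabla r(\bV)-\bg\big).
\end{equation}
The first term is the one that arises in linear least squares, and it does not push the runs apart. Each of the other two is of order $\|\bW-\bV\|/\sqrt m$ times a residual at an \emph{endpoint}. When the endpoints are iterates, these residuals are bounded on average because the training error decreases.

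This identity replaces the eigenvalue estimates, the preliminary distance bound and the co-coercivity lemma. The passage from stability to generalisation also shortens: we bound one test residual by a sum of training residuals and take $L^2$ norms.

\subsection{Risk Bound}

\citet{RK21} combine \eqref{eq:intro} with an optimisation bound to control the risk, for $m\gtrsim(\eta T)^5$, by a regularised empirical risk of the form
\[
\oracle=\min_{\bU\in\R^{d\times m}}\Big\{\sL_S(\bU)+\frac{\|\bU-\bW_0\|^2}{\eta T}\Big\}.
\]
\citet{LJY22} and \citet{WLWYZ25} obtain excess risk bounds of this kind for $m\gtrsim(\eta T)^3$. Using residuals only at the iterates simplifies this step too, and gives
\[
\E[\sL(\bW_T)]\le\Big(1+O\Big(\frac{\eta T}{n}\Big)\Big)^2\,\E[\oracle]
\qquad\text{for }m\gtrsim(\eta T)^2,
\]
with or without label noise (Corollary~\ref{cor:risk}). The proof of Theorem~\ref{thm:main} does not use this part.

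\subsection{Future Directions and Limitations}

Like the original theorem, our bounds hold in expectation and require a smooth activation. The argument uses the monotonicity of the training error, so it does not directly cover stochastic gradients. Some condition on the width is needed (Appendix~\ref{app:constants}), but we do not claim that $(\eta t)^2$ is the best order.

\section*{Notation}

We identify parameter matrices with vectors in $\R^{dm}$, with Euclidean norm $\|\cdot\|$. Gradients are taken in the parameters. The pair $(\bW_0,\bu)$ is fixed. If it is drawn at random independently of the data, read $\E[\cdot]$ as $\E[\cdot\mid\bW_0,\bu]$. In informal statements, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide the constants in the assumptions below, and $\eta t\ge1$.

\section{Main Result and Proof}

Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} proves the main theorem in full.

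\subsection{Main Results}\label{sec:results}

We work under the assumptions of \citet{RK21}, with the bound on the loss required only at $\bW_0$.

\begin{assumption}[Activation]\label{ass:act}
The function $\phi$ is twice differentiable, with $|\phi|\le B_\phi$, $|\phi'|\le B_{\phi'}$ and $|\phi''|\le B_{\phi''}$ on $\R$.
\end{assumption}

\begin{assumption}[Data and initial loss]\label{ass:data}
For $P$-almost every $z=(\bx,y)$ we have $\|\bx\|\le C_x$, $|y|\le C_y$ and $\ell(\bW_0,z)\le C_0$.
\end{assumption}

From now on we discard the null set of examples that violate Assumption~\ref{ass:data}. Put
\[
G=C_xB_{\phi'},\qquad H=\frac{C_x^2B_{\phi''}}{\sqrt m},\qquad
\rho=G^2+H(\sqrt m\,B_\phi+C_y).
\]
This $\rho$ equals the smoothness constant of \citet{RK21}. Our only preparation is the following standard lemma.

\begin{lemma}[Smoothness and descent]\label{lem:basic}
Let Assumptions~\ref{ass:act} and~\ref{ass:data} hold and let $\eta\rho\le1$. Then $\|\nabla r(\cdot,z)\|\le G$, the map $\nabla r(\cdot,z)$ is $H$-Lipschitz, and for all $j\ge0$,
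\begin{gather}
\sL_S(\bW_{j+1})\le\sL_S(\bW_j)-\frac\eta2\|\nabla\sL_S(\bW_j)\|^2,\label{eq:descent}\\
\frac1n\sum_{i=1}^n|r(\bW_j,z_i)|\le\sqrt{2C_0}.\label{eq:resid}
\end{gather}
\end{lemma}

\begin{proof}
The $k$th block of $\nabla r(\bW,z)$ is $u_k\phi'(\langle\bW_k,\bx\rangle)\bx$. It has norm at most $G/\sqrt m$ and is an $H$-Lipschitz function of $\bW_k$. Summing squares over $k$ gives the first two claims. As $|r|\le\sqrt m\,B_\phi+C_y$, the product $\nabla\ell=r\nabla r$ is $\rho$-Lipschitz. Integrating along a step of GD then shows that $\sL_S$ falls by at least $\eta(1-\eta\rho/2)\|\nabla\sL_S(\bW_j)\|^2$, which gives \eqref{eq:descent}. By Cauchy--Schwarz, the left side of \eqref{eq:resid} is at most $\sqrt{2\sL_S(\bW_j)}\le\sqrt{2\sL_S(\bW_0)}\le\sqrt{2C_0}$.
\end{proof}

\begin{theorem}[Generalisation gap]\label{thm:main}
Let Assumptions~\ref{ass:act} and~\ref{ass:data} hold, let $\eta\rho\le1$, and let $t\ge1$ be an integer. If
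\begin{equation}\label{eq:width}
m\ge 8(\eta t)^2C_x^4C_0B_{\phi''}^2,
\end{equation}
then
\[
\E[\egen(\bW_{t+1})]\le\Big(8G^2\,\frac{\eta}{n}+32G^4\,\frac{\eta^2t}{n^2}\Big)\sum_{j=0}^t\E[\sL_S(\bW_j)] .
\]
\end{theorem}

\paragraph{Comparison to the original statement.}
As printed, Theorem~1 of \citet{RK21} assumes $\eta\le1/(2\rho)$ and
\begin{equation}\label{eq:RKwidth}
m\ge144(\eta t)^2C_x^4C_0^2B_{\phi''}^2\big(4G\sqrt{\eta t}+\sqrt2\big)^2,
\end{equation}
and asserts \eqref{eq:intro} with the explicit constant
\begin{equation}\label{eq:RKb}
b=16e^3C_x^{3/2}B_{\phi'}^2\big(1+C_x^{3/2}B_{\phi'}^2\big).
\end{equation}
Here $C_0^2$ should be $C_0$, and $C_x^{3/2}$ should be $C_x^2$. These are the exponents that the original proof produces.\footnote{The inequality required in their Appendix~C rearranges to $m\ge36(\eta t)^2C_x^4C_0B_{\phi''}^2(4G\sqrt{\eta t}+\sqrt2)^2$, which also implies \eqref{eq:width}. The Lipschitz constant $C_xB_{\phi'}$ derived in their Appendix~C.1 is recorded as $\sqrt{C_x}B_{\phi'}$ in the lemma being proved there.} Proposition~\ref{prop:constants} in Appendix~\ref{app:constants} shows that the statement is false if either misprint is kept.

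Theorem~\ref{thm:main} implies the corrected statement for all values of the parameters. Indeed, the corrected \eqref{eq:RKwidth} gives $m\ge288(\eta t)^2C_x^4C_0B_{\phi''}^2$. The corrected constant is $16e^3(G^2+G^4)$, which is at least $8G^2+32G^4$ because $16e^3>320$. The same two comparisons give the statement exactly as printed whenever $C_0\ge1/36$ and $C_x\le10$.

\medskip
To pass from the gap to the risk, we bound the training errors.

\begin{lemma}[Optimisation error]\label{lem:opt}
If the hypotheses of Theorem~\ref{thm:main} hold with $t=T$, then
\[
\sL_S(\bW_T)\le\frac1T\sum_{j=1}^T\sL_S(\bW_j)\le\oracle .
\]
\end{lemma}

\begin{corollary}[Oracle bounds]\label{cor:risk}
Let the hypotheses of Theorem~\ref{thm:main} hold with $t=T\ge2$, and put $\tau=G^2\eta T/n$. Then
\[
\E[\egen(\bW_T)]\le16\tau(1+4\tau)\,\E[\oracle],
\qquad
\E[\sL(\bW_T)]\le(1+8\tau)^2\,\E[\oracle].
\]
\end{corollary}

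Both are proved in Appendix~\ref{app:opt}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Draw $\tz\sim P$ independently of $S$. Let $(\bV_j)$ be the run of GD on $(\tz,z_2,\dots,z_n)$ from $\bV_0=\bW_0$, and put
\[
\bD_j=\bW_j-\bV_j,\qquad q=1+\eta H\sqrt{2C_0}.
\]
Condition \eqref{eq:width} says that $\eta tH\sqrt{2C_0}\le\frac12$, so $q^t\le e^{1/2}<2$.

\paragraph{One step of the two runs.}
Fix $j$, and for $i\ge2$ let $\bg_i=\int_0^1\nabla r(\bV_j+s\bD_j,z_i)\,\mathrm{d}s$. By Lemma~\ref{lem:basic}, $\|\bg_i\|\le G$, and $\bg_i$ lies within $\frac H2\|\bD_j\|$ of both $\nabla r(\bW_j,z_i)$ and $\nabla r(\bV_j,z_i)$. Identity \eqref{eq:identity} therefore gives
\[
\nabla\ell(\bW_j,z_i)-\nabla\ell(\bV_j,z_i)=\bg_i\bg_i^\top\bD_j+\bh_i,
\qquad
\|\bh_i\|\le\frac H2\big(|r(\bW_j,z_i)|+|r(\bV_j,z_i)|\big)\|\bD_j\| .
\]
Subtracting the two GD updates,
\[
\bD_{j+1}
=\Big(\bI-\frac\eta n\sum_{i=2}^n\bg_i\bg_i^\top\Big)\bD_j
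-\frac\eta n\sum_{i=2}^n\bh_i
-\frac\eta n\big(\nabla\ell(\bW_j,z_1)-\nabla\ell(\bV_j,\tz)\big).
\]
The matrix in the first term is symmetric with eigenvalues in $[0,1]$, since $\eta G^2\le\eta\rho\le1$. The examples $z_2,\dots,z_n$ belong to both samples, so \eqref{eq:resid}, applied to each run, bounds the norm of the second term by $\eta H\sqrt{2C_0}\,\|\bD_j\|$. For the third term we use $\|\nabla\ell\|\le G|r|$. Hence
\begin{equation}\label{eq:recursion}
\|\bD_{j+1}\|\le q\|\bD_j\|+\frac{\eta G}{n}\big(|r(\bW_j,z_1)|+|r(\bV_j,\tz)|\big).
\end{equation}

\paragraph{From training residuals to a test residual.}
Unroll \eqref{eq:recursion} from $\bD_0=0$, using $q^t\le2$. Since $r(\cdot,\tz)$ is $G$-Lipschitz, we obtain
\begin{equation}\label{eq:pathwise}
|r(\bW_{t+1},\tz)|\le|r(\bV_{t+1},\tz)|+\frac{2\eta G^2}{n}\sum_{j=0}^t\big(|r(\bW_j,z_1)|+|r(\bV_j,\tz)|\big).
\end{equation}
The residual on the left is taken at a fresh example, so its second moment is $2\E[\sL(\bW_{t+1})]$. Each residual on the right is taken at a training example of its own run. Put $R_j=\sqrt{\E[\sL_S(\bW_j)]}$. The examples are i.i.d.\ and GD ignores their order, so
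\[
\E[r(\bV_j,\tz)^2]=\E[r(\bW_j,z_1)^2]=2R_j^2 .
\]
Taking $L^2$ norms in \eqref{eq:pathwise} by Minkowski's inequality, and dividing by $\sqrt2$, gives
\[
\sqrt{\E[\sL(\bW_{t+1})]}\le R_{t+1}+\frac{4\eta G^2}{n}\sum_{j=0}^tR_j .
\]
Square this and subtract $R_{t+1}^2$:
\[
\E[\egen(\bW_{t+1})]
\le\frac{8\eta G^2}{n}\sum_{j=0}^tR_{t+1}R_j+\frac{16\eta^2G^4}{n^2}\Big(\sum_{j=0}^tR_j\Big)^2 .
\]
Here $R_{t+1}\le R_j$ by \eqref{eq:descent}, and $(\sum_{j=0}^tR_j)^2\le(t+1)\sum_{j=0}^tR_j^2\le2t\sum_{j=0}^tR_j^2$ by Cauchy--Schwarz. This proves the theorem.\qed

\section{Additional Related Literature}

\textbf{Sources of the ingredients.} Running GD on neighbouring samples and unrolling a recursion such as \eqref{eq:recursion} is the scheme of \citet{HRS16}. Charging the resampled example to the training error is due to \citet{LY20}. The form of Theorem~\ref{thm:main}, the oracle and the estimates of Lemma~\ref{lem:basic} come from \citet{RK21}. The vectors $\bg_i$ are rows of the \emph{average Jacobian}, which \citet[Definition~9.1]{OS19} use to prove convergence of GD for nonlinear least squares. What we add is to use it between two runs in the form \eqref{eq:identity}, where the main term is exactly positive semi-definite and the error involves only endpoint residuals. The first inequality of Appendix~\ref{app:opt} is the usual argument for weak convexity of a convex function composed with a smooth map; see, for example, \citet{DP19}.

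\textbf{Other stability arguments.} \citet{RR21} showed that the negative eigenvalues of the Hessian control the stability of GD. One of their results assumes a curvature bound only at the iterates, but it also needs a Lipschitz Hessian and a lower bound on $n$. The proof sketch in the main text of \citet{RK21} averages the Hessian along the segment between the runs. This bypasses co-coercivity, but still needs the eigenvalue estimate along the segment and the preliminary distance bound. \citet{WLWYZ25} extend the co-coercivity argument to other scalings and to three layers. For classification, \citet{TT24} and \citet{TTM25} reach polylogarithmic widths under separability assumptions, again through the Hessian. They treat losses such as the logistic loss, whose derivative is bounded by a multiple of its value, a property that the square loss lacks.

\textbf{Kernel-based bounds.} With random initialisation and source conditions, comparison with kernel GD gives nearly minimax-optimal rates; see \citet{ZWWLKY26} and the references there. The present bounds make neither assumption.

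\appendix

\section{Oracle Bounds (Proofs of Lemma~\ref{lem:opt} and Corollary~\ref{cor:risk})}\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
The first inequality follows from \eqref{eq:descent}. For the second, fix $\bU$. For a single example, convexity of the square and the $H$-Lipschitz continuity of $\nabla r$ give
\[
\ell(\bU)-\ell(\bW)\ge r(\bW)\big(r(\bU)-r(\bW)\big)
\ge\langle\nabla\ell(\bW),\bU-\bW\rangle-\frac H2|r(\bW)|\,\|\bU-\bW\|^2 .
\]
Set $\bW=\bW_j$, average over $S$ and apply \eqref{eq:resid}. With $q=1+\eta H\sqrt{2C_0}$ as before,
\[
2\eta\langle\nabla\sL_S(\bW_j),\bU-\bW_j\rangle
\le2\eta\big(\sL_S(\bU)-\sL_S(\bW_j)\big)+(q-1)\|\bW_j-\bU\|^2 .
\]
Together with \eqref{eq:descent}, this yields
\begin{align*}
\|\bW_{j+1}-\bU\|^2
&=\|\bW_j-\bU\|^2+2\eta\langle\nabla\sL_S(\bW_j),\bU-\bW_j\rangle+\eta^2\|\nabla\sL_S(\bW_j)\|^2\\
&\le q\|\bW_j-\bU\|^2-2\eta\big(\sL_S(\bW_{j+1})-\sL_S(\bU)\big).
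\end{align*}
Divide by $q^{j+1}$ and sum over $j=0,\dots,T-1$. The distances telescope, leaving
\[
2\eta\sum_{j=1}^Tq^{-j}\big(\sL_S(\bW_j)-\sL_S(\bU)\big)\le\|\bW_0-\bU\|^2 .
\]
The sequences $p_j=q^{-j}$ and $a_j=\sL_S(\bW_j)-\sL_S(\bU)$ are both non-increasing. Expanding $\sum_{j,k}(p_j-p_k)(a_j-a_k)\ge0$ gives Chebyshev's sum inequality, $T\sum_jp_ja_j\ge(\sum_jp_j)(\sum_ja_j)$. Also $\sum_jp_j\ge T/2$, since $q^T\le2$. Therefore
\[
\frac1T\sum_{j=1}^T\sL_S(\bW_j)-\sL_S(\bU)
\le\frac{\|\bW_0-\bU\|^2}{2\eta\sum_jp_j}
\le\frac{\|\bW_0-\bU\|^2}{\eta T}.
\]
As $\bU$ was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Since $r$ is $G$-Lipschitz, $\sL_S(\bW_0)\le2\sL_S(\bU)+G^2\|\bU-\bW_0\|^2$ for every $\bU$. As $T\ge2$ and $G^2\le1/\eta$, it follows that $\sL_S(\bW_0)\le T\oracle$. With Lemma~\ref{lem:opt}, this gives $\sum_{j=0}^{T-1}\sL_S(\bW_j)\le2T\oracle$. Theorem~\ref{thm:main} with $t=T-1$ now bounds the expected gap by $(16\tau+64\tau^2)\E[\oracle]$. Adding $\E[\sL_S(\bW_T)]\le\E[\oracle]$ gives the risk bound.
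\end{proof}

\section{The Two Misprinted Exponents}\label{app:constants}

This appendix justifies the corrections made in Section~\ref{sec:results}. None of the proofs above depends on it.

\begin{proposition}\label{prop:constants}
Assumptions~\ref{ass:act} and~\ref{ass:data}, the condition $\eta\le1/(2\rho)$ and the width condition \eqref{eq:RKwidth} do not imply \eqref{eq:intro} with the constant \eqref{eq:RKb}, even when the loss is bounded by $C_0$ at every $\bW$. The implication still fails if only one of the two exponents is corrected.
\end{proposition}

\begin{proof}
The function $\psi(v)=\sqrt{4+2\cos v-2\sin v}$ is smooth and periodic, so some $B$ bounds $|\psi|$, $|\psi'|$ and $|\psi''|$. For $\gamma,\lambda>0$, take
\[
d=m=1,\quad u_1=1,\quad \bW_0=0,\quad
\phi(v)=\gamma\,\psi\Big(\frac{v}{\gamma\lambda}\Big),\quad z=(\lambda\xi,0),
\]
where $\xi$ is a uniform random sign. Writing $\bW=\gamma w$, the loss is $\gamma^2(2+\cos w-\xi\sin w)$. The assumptions hold with
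\[
C_x=\lambda,\quad C_y=\gamma,\quad C_0=4\gamma^2,\quad
B_\phi=\gamma B,\quad B_{\phi'}=\frac B\lambda,\quad B_{\phi''}=\frac{B}{\gamma\lambda^2},
\]
and $C_0$ bounds the loss everywhere. In particular $G=B$ and $\rho=2B^2+B$.

Let $s$ be the mean of the $n$ signs in the sample. Then
\[
w_{j+1}=w_j+\eta(\sin w_j+s\cos w_j),\qquad \egen(\bW_j)=\gamma^2s\sin w_j .
\]
Thus $w_j$ is a smooth function of $s\in[-1,1]$ that does not otherwise depend on $n$. It satisfies $w_j(0)=0$ and $w_{j+1}'(0)=(1+\eta)w_j'(0)+\eta$, so $w_j'(0)=(1+\eta)^j-1$. Since $\E[s^2]=1/n$ and $\E[|s|^3]\le\E[s^4]^{3/4}=O(n^{-3/2})$, Taylor's theorem gives
\[
\lim_{n\to\infty}n\,\E[\egen(\bW_{t+1})]=\gamma^2\big((1+\eta)^{t+1}-1\big).
\]
The hypotheses do not involve $n$, and $\sL_S\le4\gamma^2$. So if \eqref{eq:intro} held with constant $b$, we would have
\begin{equation}\label{eq:forced}
(1+\eta)^{t+1}-1\le4b\eta(t+1).
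\end{equation}
In this example, \eqref{eq:RKwidth} and \eqref{eq:RKb} read
\[
1\ge2304\,\gamma^2B^2(\eta t)^2\big(4B\sqrt{\eta t}+\sqrt2\big)^2,
\qquad
b=16e^3\frac{B^2}{\sqrt\lambda}\Big(1+\frac{B^2}{\sqrt\lambda}\Big).
\]

\emph{The exponent of $C_0$.} Set $\lambda=1$, so that the exponent of $C_x$ is irrelevant, and set $\eta=1/(2\rho)$. Choose $t$ large enough that \eqref{eq:forced} fails. Then choose $\gamma$ small enough that the width condition holds.

\emph{The exponent of $C_x$.} Set $\gamma=1/2$, so that $C_0=1$ and its exponent is irrelevant, and set $t=1$. Choose $\eta\le1/(2\rho)$ small enough that the width condition holds. As $\lambda\to\infty$ we have $b\to0$, so \eqref{eq:forced} fails for large $\lambda$.
\end{proof}

\end{document}
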